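# ON THE GRID DEPENDENCE OF THE RESIDUAL IN A PRECONDITIONED SUBSPACE EIGENSOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Davidson algorithm is stopped when the Euclidean norm of its residual $r_k$ is small. We ask whether a bound $\kappa_2(MA)\le\kappa$ on the Euclidean condition number of the preconditioned matrix makes the iteration count independent of the grid. The answer is negative for every $\kappa>1$, even for the five-point Laplacian and a smooth starting vector. We then determine what the bound does give. Let $A$ and $M$ be symmetric positive definite. Assume, uniformly in the grid, that the smallest eigenvalue of $A$ is simple and separated, that $\lambda_m/\lambda_1\to\infty$, and that the initial Rayleigh quotient stays below $\lambda_2$. For $\kappa<2$ and $0\le t\le1$, the norms $\|A^{-t/2}r_k\|_2$ satisfy a grid-independent geometric bound if $t>\tau(\kappa)$, and in general do not if $t<\tau(\kappa)$, where $\tau(\kappa)$ is given by an explicit harmonic measure. For $\kappa\ge2$ no $t<1$ works. The worst-case Euclidean iteration count contains a term $D(\kappa)\ln\kappa_2(A)$, and $\ln D(\kappa)\sim-\pi^2/(3\ln\kappa)$ as $\kappa\to1$. We also find the threshold for the best polynomial iteration for linear systems.

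KEYWORDS: Generalized Davidson, residual norm, grid independence, harmonic measure

AMS CLASSIFICATIONS: 65F15, 65F08, 65F10

## 1. Introduction

Davidson type methods [2] compute the smallest eigenvalue $\lambda_1$ of a symmetric positive definite matrix $A$ by enlarging a search space with preconditioned residuals $Mr_k$. When $A$ discretizes an elliptic operator, one hopes for an iteration count that does not depend on the grid. Oliveira [7] bounded the asymptotic convergence factor for a fixed symmetric positive definite $M$ in terms of $1-\lambda_1/\lambda_2$ and
$$\kappa_2(MA)=\|MA\|\,\|(MA)^{-1}\|,$$
where $\|\cdot\|$ is the Euclidean norm. This led to an asymptotic estimate, free of the problem size, for the number of iterations needed to make $\|r_k\|$ small.

Later work has improved the theory in several directions. Knyazev and Neymeyr [6] gave a nonasymptotic bound, Ovtchinnikov [8] quantified the acceleration due to the growing subspace, and Alimisis, Kressner, Shao and Vandereycken [1] relaxed the condition on the starting vector of preconditioned inverse iteration. Such estimates control the eigenvalue error, and with it $\|A^{-1/2}r_k\|$. Passing to $\|r_k\|$ costs a factor $\kappa_2(A)^{1/2}$. This means $O(\ln\kappa_2(A))$ additional iterations, which an asymptotic rate does not see.

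These estimates need only spectral equivalence of $M$ and $A^{-1}$. A bound on $\kappa_2(MA)$ is strictly stronger [3], and it concerns the very norm used in the stopping test. It is natural to ask whether it removes the additional iterations, and if not, what it gives beyond spectral equivalence.

We answer both questions, in exact arithmetic and under the assumptions (2.1) below. These require a simple, separated $\lambda_1$, uniform growth of the other eigenvalues, and a start below $\lambda_2$. Let $\kappa_2(MA)\le\kappa$. The answers are expressed through the harmonic measure $\omega$ of the interval $(\kappa^{-1/2},\kappa^{1/2})$ in the annulus $\kappa^{-1/2}<|z|<\kappa^{1/2}$.

I) For every $\kappa>1$, the Euclidean residual can stay above a growing geometric sequence for a number of steps proportional to $\ln\kappa_2(A)$.

II) For $\kappa<2$, grid independence extends to $\|A^{-t/2}r_k\|$ for $\tau(\kappa)<t\le1$ and fails for $t<\tau(\kappa)$. Here $\tau(\kappa)$ is the supremum of $\omega$ where $|1-\sqrt\kappa z|>1$. For $\kappa\ge2$ it fails for all $t<1$.

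III) The worst-case coefficient of $\ln\kappa_2(A)$ in the Euclidean iteration count is $\exp(-(\pi^2/3+o(1))/\ln\kappa)$ as $\kappa\to1$.

IV) For linear systems and the best polynomial iteration, the threshold is $\omega(-1)$ for every $\kappa>1$.

For example, when $\kappa\le1.5$, result II replaces the factor $\kappa_2(A)^{1/2}$ by $\kappa_2(A)^{1/200}$.

The closest earlier work concerns linear systems. The role of the residual norm is discussed in [5]. Sarkis and Szyld [11] bound the cost of using the Euclidean norm in preconditioned GMRES by logarithmically many iterations, and Greenbaum, Pták and Strakoš [4] show that eigenvalues alone do not restrict GMRES. We have not found earlier results that determine the effect of $\kappa_2(MA)$.

Three of our tools have known antecedents. Lemma 2.2 is an identity for perturbed Hessenberg relations of the kind studied by Zemke [13]. Lemma 3.1 is a quantitative instance of the stability of invertibility on interpolation scales, which goes back to Shneiberg [12]. Our examples use quotients of multiplication operators, as in Sarason [10].

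Section 2 derives a formula for the residuals. Section 3 proves the upper bound. Section 4 gives the lower bounds and treats general polynomial iterations, and Section 5 concludes.

## 2. Generalized Davidson Algorithm

We state the algorithm in terms of its search spaces.

**ALGORITHM 1.** Given $x_1\ne0$ and a tolerance $\epsilon$, set $\mathcal V_1=\operatorname{span}\{x_1\}$. For $k=1,2,\dots$

(a) Compute the smallest Ritz value $\theta_k$ of $A$ on $\mathcal V_k$ and its Ritz vector $u_k$.

(b) Set $r_k=Au_k-\theta_ku_k$. Stop if $\|r_k\|<\epsilon\|u_k\|$.

(c) Set $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{Mr_k\}$.

In the analysis we omit the stopping test. If a residual vanishes, all later ones are taken to be zero. Scaling $A$ or $M$ does not change the spaces $\mathcal V_k$, so we normalize both.

Fix numbers $1<\bar\theta<\ell_2\le\ell_3\le\cdots$ with $\ell_m\to\infty$. Let $\kappa>1$ and $c=\sqrt\kappa$. A triple $(A,M,x_1)$, of any dimension, is *admissible* if $A$ and $M$ are real symmetric positive definite and
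$$\lambda_1=1,\qquad\lambda_m\ge\ell_m\ \ (m\ge2),\qquad\|MA\|,\ \|(MA)^{-1}\|\le c,\qquad\theta_1\le\bar\theta.\tag{2.1}$$
Eigenvalues are counted with multiplicity. Constants $C$ may depend on $\kappa$, $\bar\theta$, $(\ell_m)$ and other fixed parameters, but never on the triple or on $k$.

Write
$$K=AM,\qquad\Lambda=\kappa_2(A),\qquad\|r\|_{-t}=\|A^{-t/2}r\|\quad(0\le t\le1).$$
Then $\|r\|_{-1}\le\|r\|_{-t}\le\|r\|\le\Lambda^{t/2}\|r\|_{-t}$. The matrix $K$ is self-adjoint for $\|\cdot\|_{-1}$ with spectrum in $[1/c,c]$, so $c^{-1}A^{-1}\le M\le cA^{-1}$. The three lines theorem gives
$$\|X\|_{-t}\le\|X\|_{-1}^{t}\,\|X\|^{1-t}\tag{2.2}$$
for every matrix $X$. In particular $\|K^{\pm1}\|_{-t}\le c$.

Let $u$ be a unit eigenvector for $\lambda_1$. Since $\theta_k<\lambda_2$, we may normalize $u^Tu_k=1$. Put $\delta_k=\theta_k-1$ and $\beta_k=(r_k^TMr_k)^{1/2}$. With $e=u_k-u$ we have $r_k=(A-\theta_kI)e-\delta_ku$, and $u_k^Tr_k=0$ gives
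$$\delta_k=e^Tr_k\ge(1-\bar\theta/\ell_2)\,e^TAe.$$
These two relations and the Cauchy–Schwarz inequality show that
$$\|u_k-u\|^2\le C\delta_k,\qquad C^{-1}\delta_k\le\beta_k^2\le C\delta_k.\tag{2.3}$$

We use the following theorem of [6]. If $x$ has Rayleigh quotient $\theta<\lambda_2$, then $x-2(c+c^{-1})^{-1}M(Ax-\theta x)$ has Rayleigh quotient $\theta'\le\theta$, and
$$\frac{\theta'-\lambda_1}{\lambda_2-\theta'}\le\Big(1-\frac{2(1-\lambda_1/\lambda_2)}{\kappa+1}\Big)^2\frac{\theta-\lambda_1}{\lambda_2-\theta}.$$
For $x=u_k$ this vector lies in $\mathcal V_{k+1}$. Hence
$$\beta_k\le C\sigma^k\beta_1,\qquad\sigma=1-\frac{2(1-1/\ell_2)}{\kappa+1}.\tag{2.4}$$
This is the known grid independence for $t=1$.

The spaces $\mathcal V_k$ are not Krylov spaces. To reach other norms, we show that the residuals nevertheless satisfy a Krylov relation with a controlled forcing term.

**LEMMA 2.1.** *Let the triple be admissible and $r_1,\dots,r_k\ne0$. Put $v_j=Mr_j/\beta_j$ and $V=[v_1,\dots,v_k]$. There are numbers $a_{ij}$, zero for $i>j+1$, and vectors $f_j$ with*
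$$Kr_j=\beta_j\Big(\sum_{i=1}^{j+1}a_{ij}r_i+f_j\Big),\qquad\sum_{i=1}^{j+1}a_{ij}=0\qquad(1\le j\le k),\tag{2.5}$$
*such that the following hold for $H=(\beta_ia_{ij})_{i,j\le k}$.*

1. *$\|A^{1/2}V\|\le\sqrt c$ and $\|f_j-v_j-(u^Tv_j)r_1\|\le\sqrt{c\delta_1}$.*
2. *$y^THy\ge\alpha\|y\|^2$ for all real $y$, with a constant $\alpha>0$.*
3. *$H=T-E$, where $T=V^TAV$ has spectrum in $[1/c,c]$ and $E_{ij}=v_i^Tf_j$. Moreover $\|E\|\le C$, and for each $\varepsilon>0$ the matrix $E$ is within $\varepsilon$ in norm of a matrix of rank at most $C_\varepsilon$.*

*Proof.* Since $r_j\perp\mathcal V_j$, the residuals are $M$-orthogonal. Thus the $v_j$ are $M^{-1}$-orthonormal and $M^{-1}$-orthogonal to $u_1$. This gives the statements about $T$ and $A^{1/2}V$.

Since $r_j^TMr_j>0$, we have $\theta_{j+1}<\theta_j$. Therefore $u_1,\dots,u_j$ is a basis of $\mathcal V_j$ for $j\le k+1$. Define linear maps on $\mathcal V_{k+1}$ by $\Theta u_i=\theta_iu_i$ and $R=A-\Theta$, so that $Ru_i=r_i$.

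For $w=\sum a_iu_i$ put $w^{(m)}=\sum_{i\le m}a_iu_i$. Let $\Delta_m=\delta_m-\delta_{m+1}$ for $m\le k$, and $\Delta_{k+1}=\delta_{k+1}$. For $i\le j$ we have $u_i^T(A-I)u_j=\delta_ju_i^Tu_j$. Consequently
$$w^T(A-I)w=\sum_m\Delta_m\|w^{(m)}\|^2,\qquad(\Theta-I)w=\sum_m\Delta_mw^{(m)}.$$
By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{m>n}\Delta_mw^{(m)}\Big\|^2\le\delta_{n+1}\,w^T(A-I)w\qquad(0\le n\le k).\tag{2.6}$$

Define $a_{ij}$ by $w_j:=v_j-(u^Tv_j)u_1=\sum_{i\le j+1}a_{ij}u_i$. These coefficients sum to $u^Tw_j=0$. Also
$$Kr_j/\beta_j=Av_j=Rw_j+f_j,\qquad f_j=\Theta v_j+(u^Tv_j)r_1.$$
This is (2.5), and (2.6) with $n=0$ gives part 1. Since $v_i^TRw_j=\beta_ia_{ij}$, we also get $H=T-E$.

For part 2 let $w=\sum y_jw_j$. The range of $R$ is orthogonal to $u_1$, so $y^THy=w^TRw$. Using $w\perp u$ and (2.6),
$$w^TRw\ge\Big(1-\sqrt{\tfrac{\bar\theta-1}{\ell_2-1}}\Big)w^T(A-I)w.$$
Furthermore $w^T(A-I)w\ge c^{-1}(1-1/\ell_2)\,w^TM^{-1}w$ and $w^TM^{-1}w\ge\|y\|^2$.

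Finally,
$$E=V^TV+V^T(\Theta-I)V+(V^Tr_1)(u^TV).$$
All three terms are bounded, because $\|V^Tr_1\|=\beta_1\le C$. The first is within $c/\ell_{n+1}$ of a matrix of rank at most $n$. By (2.3), (2.4) and (2.6), the second is within $C\sigma^n$ of such a matrix, since $w^{(m)}\in\mathcal V_n$ for $m\le n$. The third has rank at most one. $\square$

**LEMMA 2.2.** *Let any vectors $r_j,f_j$ and positive numbers $\beta_j$ satisfy (2.5), with $y^THy\ge\alpha\|y\|^2$ and $\alpha>0$. Let $H_j$ be $H$ without its first $j$ rows and columns, and put $p_j(z)=\det(I-zH_j^{-1})$, with $p_k=1$. Then*
$$r_{k+1}=p_0(K)r_1+\sum_{j=1}^k\beta_j\,(H^{-1})_{jj}\,p_j(K)f_j.\tag{2.7}$$
*Moreover $\|H_j^{-1}\|\le1/\alpha$ for $0\le j<k$.*

*Proof.* The last statement holds because principal submatrices inherit the lower bound on the quadratic form.

Put $b_{ij}=\beta_ja_{ij}$. The Hessenberg matrix $B=(b_{ij})_{i,j\le k}$ is diagonally similar to $H$. Let $d_j$ be its leading principal minor of order $j$, with $d_0=1$. Adding all rows of this minor to the last one and using the zero column sums gives $d_j=-b_{j+1,j}d_{j-1}$. Hence the first column of the adjugate of $B-zI$ has entries
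$$\pi_j(z)=d_{j-1}\det(H_j-zI).$$
Apply $\pi_j(K)$ to the $j$th equation in (2.5) and sum over $j$. The result is
$$-\chi_B(K)r_1=-d_kr_{k+1}+\sum_j\beta_j\pi_j(K)f_j,\qquad\chi_B(z)=\det(B-zI).$$
Now divide by $d_k=\det H$. Deleting row and column $j$ of $H$ leaves a block triangular matrix, so $d_{j-1}\det H_j/\det H=(H^{-1})_{jj}$. $\square$

## 3. Rate of Convergence of the Residual with Fixed Preconditioner

Let
$$\Omega=\{z:1/c<|z|<c\},\qquad J=(1/c,c).$$
Let $\omega$ be the bounded harmonic function on $\Omega\setminus J$ with boundary values $1$ on $J$ and $0$ on the two circles. Set $\omega=1$ on $J$ and $\omega=0$ outside $\Omega$. Then $\omega$ is continuous except at $c$ and $1/c$.

The logarithm maps $\Omega\setminus J$ onto a rectangle. With $L=\ln\kappa$ and $\varphi=\arg z\in(0,2\pi)$, separation of variables gives
$$\omega(z)=\frac4\pi\sum_{n\ \mathrm{odd}}\frac{(-1)^{(n-1)/2}}{n}\cos\frac{n\pi\ln|z|}{L}\;\frac{\cosh(n\pi(\pi-\varphi)/L)}{\cosh(n\pi^2/L)}.\tag{3.1}$$
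The base of the corresponding half-strip has harmonic measure $\frac2\pi\arctan\big(\cos(\pi\ln|z|/L)/\sinh(\pi\varphi/L)\big)$. Adding this function for $\varphi$ and for $2\pi-\varphi$ gives a majorant of $\omega$, so
$$\omega(z)=\omega(\bar z)\le\frac{4}{\pi\sinh(\pi\varphi/L)}\qquad(0<\varphi\le\pi).\tag{3.2}$$

Define
$$\tau(\kappa)=\sup\{\omega(z):z\in\Omega,\ |1-cz|>1\}.$$
Then $0<\tau(\kappa)<1$ for $\kappa<2$, and $\tau(\kappa)=1$ for $\kappa>2$. The points in this supremum have $\cos\varphi<\kappa/2$. Thus (3.2) gives $\tau(1.5)<10^{-2}$ and $\tau(1.1)<10^{-13}$.

We need one more construction. Let $h$ be the analytic function on $\Omega\setminus J$ with $\operatorname{Re}h=1-\omega$ and $h(\bar z)=\overline{h(z)}$. By Schwarz reflection, the continuation of $h$ across $J$ is $-h$. Hence
$$F_s=\cosh(sh)\qquad(s>0)$$
is analytic in all of $\Omega$, and
$$|F_s|\le1\ \text{on }J,\qquad\sinh\big(s(1-\omega)\big)\le|F_s|\le e^s\ \text{on }\Omega.\tag{3.3}$$

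**LEMMA 3.1.** *Let $\Gamma$ be a compact set disjoint from $[1/c,c]$ on which $\omega<t\le1$. Then $\|(K-\zeta I)^{-1}\|_{-t}\le C$ for $\zeta\in\Gamma$, where $C$ depends only on $\kappa$, $t$ and $\Gamma$.*

*Proof.* By compactness and the Neumann series, it suffices to treat one point $\zeta$. If $\zeta\notin\overline\Omega$, the bound follows from $\|K^{\pm1}\|_{-t}\le c$.

Otherwise choose $c'>c$ so close to $c$ that the corresponding function $\omega'$ has $\omega'(\zeta)<t$. This is possible by (3.1). Construct $F_s$ for the larger annulus $\Omega'$. Cauchy's formula gives $\|G(K)\|_{-t'}\le C\sup_{\Omega'}|G|$ for bounded analytic $G$ and $0\le t'\le1$. Thus $\|F_s(K)\|\le Ce^s$. By self-adjointness, $\|F_s(K)\|_{-1}\le1$. From (2.2) and (3.3),
$$\|F_s(K)\|_{-t}\le Ce^{s(1-t)}\le\tfrac12|F_s(\zeta)|$$
for a sufficiently large $s$ that does not depend on $K$. With $G(z)=(F_s(z)-F_s(\zeta))/(z-\zeta)$ we have
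$$(K-\zeta I)^{-1}=G(K)\big(F_s(K)-F_s(\zeta)I\big)^{-1},$$
and both factors are bounded. $\square$

**THEOREM 3.2.** *Let $1<\kappa<2$ and $\tau(\kappa)<t\le1$. There are $C$ and $q<1$ such that every admissible triple satisfies, for all $k\ge0$,*
$$\|r_{k+1}\|_{-t}\le Cq^k\|r_1\|_{-t}.\tag{3.4}$$
*Consequently $\|r_{k+1}\|\le C\Lambda^{t/2}q^k\|r_1\|$.*

*Proof.* The circle $|1-cz|=1$ encloses $[1/c,c]$, and $\omega\le\tau(\kappa)$ on it. Choose $q_0<1$ such that the circle $\Gamma=\{|1-cz|=q_0\}$ encloses $[1/c,c]$ and $\omega<t$ on $\Gamma$. Using only these two properties of $\Gamma$, we prove (3.4) for every
$$q>\max\{\sigma,q_1\},\qquad q_1=1-(1-q_0)/\kappa.\tag{3.5}$$

Let $z\in\Gamma$ and $\theta\in[1/c,c]$. Then $1-z/\theta$ is a convex combination of $1$ and $1-cz$, with weight at least $1/\kappa$ on the latter. Thus $|1-z/\theta|\le q_1$.

Write $H_j=T_j-E_j$ according to Lemma 2.1. Then
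$$I-zH_j^{-1}=(I-zT_j^{-1})-zT_j^{-1}E_jH_j^{-1}.$$
The first term has norm at most $q_1$. The second is bounded, and it is within $\varepsilon$ of a matrix of rank at most $C_\varepsilon$. Hence all singular values of $I-zH_j^{-1}$ are bounded, and all but $C_\varepsilon$ of them are at most $q_1+\varepsilon$. Taking their product gives
$$|p_j(z)|\le C(q_1+\varepsilon)^{k-j}\qquad(z\in\Gamma).$$
By Cauchy's formula and Lemma 3.1, a bound of the same form holds for $\|p_j(K)\|_{-t}$.

Lemma 2.1 gives $\|f_j\|_{-t}\le C(1+\|r_1\|_{-t})$. From (2.4) and (2.7),
$$\|r_{k+1}\|_{-t}\le C(q_1+\varepsilon)^k\|r_1\|_{-t}+C\beta_1(1+\|r_1\|_{-t})\sum_{j=1}^k\sigma^j(q_1+\varepsilon)^{k-j}.$$
Since $\beta_1\le C\min\{1,\|r_1\|_{-t}\}$, it remains only to choose $\varepsilon<q-q_1$. $\square$

## 4. Further bounds

All our examples use the five-point Dirichlet Laplacian $A=A_N$ on the unit square, with mesh width $1/N$, $N\ge3$, scaled so that $\lambda_1=1$. Its eigenvalues are
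$$\tfrac12(s_i^2+s_j^2),\qquad s_i=\frac{\sin(i\pi/2N)}{\sin(\pi/2N)},\qquad1\le i,j<N.$$
Here $\Lambda=\cot^2(\pi/2N)$ and $2\le\lambda_2<5/2$. Since $s_i\ge2i/\pi$, we may fix $\ell_m=\max\{2,m/5\}$ and $\bar\theta=3/2$ from now on.

Consecutive $s_i$ differ by less than $2$. Hence, for fixed $\varepsilon>0$ and large $N$,
$$\text{each interval }[\mu,(1+\varepsilon)\mu]\subset[\Lambda^{1/4},\Lambda]\text{ contains at least }(\ln\Lambda)^3\text{ eigenvalues.}\tag{4.1}$$

For a polynomial $p$ put $[p]=\max_{|z|=2c}|p(z)|$. Cauchy's formula gives $\|p(K)\|_{-t}\le2[p]$. The polynomials of Lemma 2.2 satisfy $[p_j]\le(1+2c/\alpha)^k$.

The next lemma is a converse of Lemma 3.1. It shows that a point with $\omega>t$ can act like an eigenvalue of $K$ in the norm $\|\cdot\|_{-t}$.

**LEMMA 4.1.** *Let $0\le t<1$, and let $Z\subset\Omega$ be compact with $\gamma:=(\min_Z\omega-t)/6>0$. There is $c_0\in(1,c)$ such that the following holds for all large $N$. There are $\lceil\ln\Lambda\rceil$ mutually orthogonal subspaces $W$, each spanned by eigenvectors of $A_N$ with eigenvalues at least $\Lambda^{1/2}$. Each carries a symmetric positive definite $M$ with $\|K^{\pm1}\|\le c_0$ on $W$. For every $\zeta\in Z\setminus J$, each $W$ contains a real vector $x$ with $\|x\|_{-t}=1$ and*
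$$\|p(K)x\|_{-t}\ge|p(\zeta)|-\Lambda^{-\gamma}[p]\quad\text{for all real polynomials }p.\tag{4.2}$$

*Proof.* We first choose interpolation nodes. Take $c_1<c$ so close to $c$ that the corresponding annulus $\Omega_1$ contains $Z$ and $\omega_1>t+5.5\gamma$ on $Z$. This is possible by Dini's theorem, since $\omega_1$ increases to $\omega$ as $c_1\uparrow c$. Construct $h$ and $F_s$ for $\Omega_1$.

On the upper side of the slit $J_1$ write $h(\xi)=i\chi(\xi)$. Then $F_s(\xi)=\cos(s\chi(\xi))$. The function $|\chi'|$ is the normal derivative of $1-\omega_1$, which is positive by Hopf's lemma.

The function $\omega_1$ is bounded and superharmonic in $\Omega_1$, with Laplacian $-2|\chi'|\,d\xi$ on $J_1$. Its boundary values vanish except at two points. The Riesz decomposition [9] therefore gives
$$\omega_1(\zeta)=\frac1\pi\int_{J_1}g_1(\zeta,\xi)\,|\chi'(\xi)|\,d\xi,$$
where $g_1$ is the Green function of $\Omega_1$.

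Now take a slightly smaller annulus $\Omega_2\supset Z$, with slit $J_2$ and Green function $g_2$. By monotone convergence and compactness of $Z$, the integral still exceeds $t+5.5\gamma$ on $Z$ if we replace $J_1$ by $J_2$, and $g_1$ by $g_2$ truncated at a large constant. The truncated kernel is continuous.

Put $s=(\ln\Lambda)/5$, and let $X$ be the set of zeros of $F_s$ in $J_2$. They are spaced by $\pi/s$ in the variable $\chi$. Thus $|X|=O(s)$, and uniform convergence of Riemann sums gives
$$\sum_{\xi\in X}g_2(\zeta,\xi)\ge s(t+5.5\gamma)\qquad(\zeta\in Z)\tag{4.3}$$
for large $N$.

Next we construct a model pair $(A_0,M_0)$. For a function $\psi$ on $X$, let $\|\psi\|$ be the least norm in $L^2(\Omega_1)$, with normalized area measure, of an analytic function interpolating $\psi$. Let $\|\psi\|_*$ be the root mean square of $\psi$, divided by a bound for the point evaluations on $\overline{\Omega}_2$. Both norms are invariant under conjugation and come from inner products on $\mathbb R^X$.

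The Lagrange functions $F_s(z)/((z-\xi)F_s'(\xi))$ are bounded on $\Omega_1$ by $Ce^s/s$, because $|F_s'(\xi)|=s|\chi'(\xi)|$. Therefore
$$\|\psi\|_*\le\|\psi\|\le Ce^s\|\psi\|_*.$$
Regard $\|\cdot\|$ as the Euclidean norm, and define $A_0$ by $\|\psi\|_*=\|A_0^{-1/2}\psi\|$. Then $I\le A_0\le Ce^{2s}I$.

Let $K_0$ be multiplication by $\xi$. Multiplying interpolants by $z^{\pm1}$ shows that $\|K_0^{\pm1}\|\le c_1$. Since $K_0$ is self-adjoint and positive for $\|\cdot\|_*$, the matrix $M_0=A_0^{-1}K_0$ is symmetric positive definite.

Take $\psi(\xi)=1/(\xi-\zeta)$, so that $\|(K_0-\zeta I)\psi\|\le1$. If $G$ is its least interpolant, then $1-(z-\zeta)G(z)$ vanishes on $X$, equals $1$ at $\zeta$, and is bounded by $C(1+\|\psi\|)$ on $\overline\Omega_2$. The maximum principle gives
$$1\le C(1+\|\psi\|)\exp\Big(-\sum_{\xi\in X}g_2(\zeta,\xi)\Big).$$
By (4.3), $\|\psi\|\ge C^{-1}e^{s(t+5.5\gamma)}$.

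Finally we embed the model in $A_N$. Fix $\varepsilon>0$ with $c_0:=c_1\sqrt{1+\varepsilon}<c$. The spectrum of $\Lambda^{1/2}A_0$ lies in $[\Lambda^{1/2},C\Lambda^{9/10}]$. By (4.1), there are $2\lceil\ln\Lambda\rceil$ mutually orthogonal invariant subspaces on each of which $A_N$ is orthogonally equivalent to $\Lambda^{1/2}A_0S^2$. Here $S$ is positive definite, commutes with $A_0$, and satisfies $I\le S^2\le(1+\varepsilon)I$.

On such a subspace put $M=\Lambda^{-1/2}S^{-1}M_0S^{-1}$. Then $K=SK_0S^{-1}$, so $\|K^{\pm1}\|\le c_0$. Group the subspaces in pairs, and let $W$ be the sum of a pair, with matrices $S_1$ and $S_2$.

The complex vector $\Psi=(S_1\psi,\,-i\mu S_2\psi)$ satisfies, for every $\mu>0$,
$$\frac{\|(K-\zeta I)\Psi\|_{-t}}{\|\Psi\|_{-t}}\le Ce^{st}e^{-s(t+5.5\gamma)}=C\Lambda^{-1.1\gamma}.$$
To pass to a real vector, choose the two subspaces of each pair with identical eigenvalues. This is possible by using the modes $(i,i+1)$ and $(i+1,i)$, whose eigenvalues interlace the $s_i^2$ and hence also satisfy (4.1). Then $S_1=S_2=S$, and we take $\mu=1$. Let
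$$x=\frac{(\operatorname{Re}S\psi,\ \operatorname{Im}S\psi)}{\|S\psi\|_{-t}}.$$
For real $p$ we have $\|p(K)x\|_{-t}=\|p(K)S\psi\|_{-t}/\|S\psi\|_{-t}$. Also
$$p(K)-p(\zeta)I=\Big(\frac1{2\pi i}\oint_{|z|=2c}\frac{p(z)}{z-\zeta}(zI-K)^{-1}dz\Big)(K-\zeta I),$$
and the first factor has norm at most $2[p]$. This proves (4.2) for large $N$. $\square$

We can now show that the threshold in Theorem 3.2 is sharp.

**THEOREM 4.2.** *Let $\kappa>1$ and $0\le t<\tau(\kappa)$. There are $\eta>0$ and $\rho>1$ such that, for all large $N$, some admissible triple $(A_N,M,x_1)$ has*
$$\|r_1\|_{-t}\le2,\qquad\|r_{k+1}\|_{-t}\ge\tfrac12\rho^k\quad(0\le k\le\eta\ln\Lambda).$$

*Proof.* Choose $\zeta\in\Omega\setminus J$ with $\omega(\zeta)>t$ and $|1-c\zeta|>1$. Fix $\rho>1$ and $0<\varepsilon<c-1/c$ such that $|1-\zeta/\theta|\ge\rho$ whenever $|\theta-1/c|\le2\varepsilon$. Take $W$, $M$ on $W$, and $x$ from Lemma 4.1 with $Z=\{\zeta\}$.

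We add a second block, which forces the zeros of $p_0$ towards $1/c$. Let $m=\lfloor\eta\ln\Lambda\rfloor+1$. The number $\eta\le1$ is chosen below, and constants do not depend on it. Let $Y$ be spanned by $m+1$ eigenvectors of $A_N$ with eigenvalues in $[\Lambda^{1/4},2\Lambda^{1/4}]$. Let $M$ be diagonal on $Y$, in such a way that $K$ has the eigenvalues $1/c+\varepsilon i/m$, $0\le i\le m$. Put $M=A^{-1}$ on $(W\oplus Y)^\perp$.

Choose $y\in Y$ with $\|y\|_{-t}=1$ whose components have equal $\|\cdot\|_{-1}$ norms. The Lagrange polynomials of these $m+1$ nodes have absolute values at $0$ summing to at most $(2cm/\varepsilon)^m/m!\le C^m$. Hence
$$\|p(K)y\|_{-1}\ge C^{-m}\|y\|_{-1}\qquad(\deg p\le m,\ p(0)=1).\tag{4.4}$$

Put $\nu=\Lambda^{-(1-t)/8}$. Then $\|y\|_{-1}$ is comparable to $\nu$, while $\|x\|_{-1}\le\nu^2$. Take $x_1=u+A^{-1}(x+y)$. We have $\delta_1=O(\nu^2)$ and $\|x_1-u\|=O(\nu^2)$. So the triple is admissible, and
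$$\|r_1-x-y\|=O(\nu^2),\qquad\|r_1\|_{-t}=\sqrt2+o(1),\qquad\beta_j=O(\nu).$$

All iterates lie in $\operatorname{span}\{u\}\oplus Y\oplus W$. By (2.3), $u^Tv_j=-\delta_j/\beta_j=O(\nu)$. The rest of $v_j$ has norm at most $\sqrt c\,\Lambda^{-1/8}$. Lemma 2.1 now gives $\|f_j\|_{-t}=O(\nu)$. If $k<m$ and $r_1,\dots,r_k\ne0$, formula (2.7) yields
$$\|r_{k+1}-p_0(K)(x+y)\|_{-t}\le C^m\nu^2.\tag{4.5}$$

In particular $\|r_{k+1}-p_0(K)y\|_{-1}\le C^m\nu^2$. Compare this with (4.4), and take $\eta$ small. By induction, each of $r_1,\dots,r_m$ is nonzero and lies within relative distance $O(\nu^{1/2})$ of $Y$ in $\|\cdot\|_{-1}$.

The matrix $T$ is the compression of $K$, which is self-adjoint in the $M$ inner product, to the $M$-orthonormal vectors $r_j/\beta_j$. Its spectrum therefore lies in $[1/c,\,1/c+\varepsilon+o(1)]$. Also $|E_{ij}|\le\sqrt c\,\|f_j\|_{-1}$, so $\|E\|=O(m\nu)$. Hence the eigenvalues of $H$ are within $2\varepsilon$ of $1/c$, and $|p_0(\zeta)|\ge\rho^k$.

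Since $W$ and $Y$ are orthogonal for $\|\cdot\|_{-t}$, (4.2) and (4.5) give
$$\|r_{k+1}\|_{-t}\ge\rho^k-C^m(\Lambda^{-\gamma}+\nu^2).$$
The last term tends to zero if $\eta$ is small enough. $\square$

For $\kappa>2$, Theorem 4.2 excludes (3.4) for every $t<1$. The same is true for $\kappa=2$. To see this, repeat the proof with $\zeta=c$, with $W$ spanned by an eigenvector $x$ for the eigenvalue $\Lambda$, and with $Kx=cx$. This gives $\|r_{k+1}\|_{-t}\ge(1-O(\varepsilon))^k-o(1)$ for each fixed $k$, and $\varepsilon$ is arbitrary.

The starting vector just used has a rough residual. In the Euclidean norm the failure also occurs for a combination of the two lowest modes.

**THEOREM 4.3.** *Let $\kappa>1$, and let $\zeta\in\Omega$ satisfy $|1-\zeta/c|>1$; for instance, $\zeta=-1$. Let $x_1=u+u'/2$, where $u'$ is a unit eigenvector of $A_N$ for $\lambda_2$. There are $a>0$ and $\rho>1$ such that, for all large $N$, some admissible triple $(A_N,M,x_1)$ has $\|r_1\|<1$ and*
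$$\|r_k\|\ge a\rho^k\qquad\text{for }\ 1\le k\le\frac{\omega(\zeta)}{7\ln(1+4\kappa)}\,\ln\Lambda.$$

*Proof.* Take $W$ and $x$ from Lemma 4.1 with $t=0$ and $Z=\{\zeta\}$, so that $\gamma=\omega(\zeta)/6$. Extend the preconditioner of that lemma by $A^{-1}$ on $W^\perp$, and call the result $M'$. Put
$$M=M'+\varepsilon\,(A^{-1}xu'^T+u'x^TA^{-1}).$$
Then
$$K=AM'+\varepsilon xu'^T+O(\Lambda^{-1/2}).$$
Since $c_0<c$, a small fixed $\varepsilon>0$ gives $\|K^{\pm1}\|\le c$. The symmetric matrix $M$ stays nonsingular as $\varepsilon$ decreases to zero, so it is positive definite. The matrix $AM'+\varepsilon xu'^T$ agrees with $AM'$ on the invariant subspace $W$. By Cauchy's formula, (4.2) therefore holds for the present $K$ with error term $C\Lambda^{-\gamma}[p]$.

We compute the first step. We have $\delta_1=(\lambda_2-1)/5\in[0.2,0.3]$ and $r_1=\delta_1(2u'-u)$. The space $\mathcal V_2$ is spanned by
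$$u-bA^{-1}x\quad\text{and}\quad u'+2bA^{-1}x,\qquad b=\frac{2\varepsilon}{1+4/\lambda_2}\ge\frac{2\varepsilon}3.\tag{4.6}$$
Put $\nu=\Lambda^{-1/4}$, so that $\|x\|_{-1}\le\nu$. The first vector in (4.6) shows that $\delta_2=O(\nu^2)$. By (2.3), $\beta_j=O(\nu)$ for $j\ge2$, and the coefficient of the second vector in $u_2$ is $O(\nu)$. Hence
$$\|r_2+bx\|=O(\nu).$$

For $j\ge2$, the residual $r_j$ lies in $\operatorname{span}\{u,u'\}\oplus W$ and is orthogonal to the vectors (4.6). Its components along $u$ and $u'$ are therefore $O(\nu\beta_j)$. It follows that
$$\|v_j\|\le c\,\|A^{-1}r_j\|/\beta_j=O(\nu).$$
Since $\|f_j\|\le C$, we get $E_{ij}=O(\nu)$ for $i\ge2$.

Now consider the equations (2.5) with $j\ge2$. In each, write
$$a_{1j}r_1=a_{1j}r_2+a_{1j}(r_1-r_2)$$
and add the last term to $f_j$. Here $a_{1j}=H_{1j}/\beta_1=O(1)$. We obtain a relation of the form (2.5) for $r_2,\dots,r_{k+1}$, with bounded forcing terms. Its matrix differs by $O(k\nu)=o(1)$ from a symmetric matrix with spectrum in $[1/c,c]$.

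Lemma 2.2 applies with $\alpha=1/(2c)$. It gives
$$\|r_{k+1}-p(K)r_2\|\le Ck\nu(1+4\kappa)^k,$$
where $p(0)=1$, $\deg p=k-1$, $[p]\le(1+4\kappa)^k$, and the zeros of $p$ are within $o(1)$ of $[1/c,c]$.

By convexity in $1/\theta$, we have $|1-\zeta/\theta|>1$ throughout $[1/c,c]$. Thus $|p(\zeta)|\ge\rho^{k-1}$ for some fixed $\rho>1$, and
$$\|r_{k+1}\|\ge b\rho^{k-1}-Ck(1+4\kappa)^k\Lambda^{-\omega(\zeta)/6}.$$
The last term tends to zero uniformly in the stated range. This also shows, by induction, that no residual in that range vanishes. $\square$

To measure the delay, let $D(\kappa)$ be the infimum of the numbers $d\ge0$ with the following property. There is $C$ such that, for every admissible triple and every $0<\epsilon<1$,
$$\|r_k\|\le\epsilon\|r_1\|\quad\text{for some }k\le d\ln\Lambda+C(1+\ln(1/\epsilon)).$$

**COROLLARY 4.4.** *With $\ell_m$ and $\bar\theta$ as fixed in this section, $0<D(\kappa)<\infty$ for every $\kappa>1$, and*
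$$\lim_{\kappa\downarrow1}\ \ln\kappa\cdot\ln D(\kappa)=-\frac{\pi^2}{3}.$$

*Proof.* Finiteness follows from (2.4). Theorem 4.3 gives
$$D(\kappa)\ge\frac{\omega(\zeta)}{7\ln(1+4\kappa)}>0.$$
For fixed $\varphi\in(\pi/3,\pi)$ and $\kappa$ near $1$, we may take $\zeta=e^{i\varphi}$. By (3.1), $\omega(e^{i\varphi})\sim(4/\pi)e^{-\pi\varphi/\ln\kappa}$.

For the upper bound, fix $\varphi\in(0,\pi/3)$ and $q_0\in(2\sin(\varphi/2),1)$. For $\kappa$ near $1$, the circle $|1-cz|=q_0$ encloses $[1/c,c]$ and meets $\Omega$ only at angles greater than $\varphi$ from the positive axis. By (3.2), the proof of Theorem 3.2 applies with $t=2/\sinh(\pi\varphi/\ln\kappa)$. By (3.5), $q<1$ can be kept fixed as $\kappa\to1$. Thus $D(\kappa)\le t/(2\ln(1/q))$.

Let $\varphi\to\pi/3$ in both estimates. $\square$

One might attribute the delay to the Rayleigh–Ritz procedure, which does not minimize $\|r_k\|$. For linear systems with the same pair $(A,M)$, we can determine how much any other choice of polynomial could gain.

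**THEOREM 4.5.** *Let $\kappa>1$.*

1. *If $\omega(-1)<t\le1$, there are $C$, $q<1$ and real polynomials $P_k$, with $\deg P_k\le k$ and $P_k(0)=1$, such that $\|P_k(K)\|_{-t}\le Cq^k$ for all symmetric positive definite $A,M$ with $\|K^{\pm1}\|\le c$.*
2. *If $0\le t<\omega(-1)$, there is $\eta>0$ with the following property. For large $N$ there are such a pair $(A_N,M)$ and a vector $r\ne0$ for which $\|p(K)r\|_{-t}\ge(1-o(1))\|r\|_{-t}$, uniformly over all real $p$ with $p(0)=1$ and $\deg p\le\eta\ln\Lambda$.*

*Proof.* Compare $\omega$ with its reflections in horizontal and vertical lines of the logarithmic rectangle. The maximum principle shows that $\omega$ decreases with $\big|\ln|z|\big|$ and increases with $|\varphi-\pi|$. Thus $\omega(-1)$ is both the maximum of $\omega$ on the negative axis and its minimum on the unit circle.

For part 1, let $\Sigma$ be the disc $|z|\le2c$ with a thin open neighborhood of $(-\infty,0]$ removed, so that $\omega<t$ on $\partial\Sigma$. Runge's theorem gives a real polynomial $P$ with $P(0)=1$ and $|P|\le1/2$ on $\Sigma$. The proof of Lemma 3.1 uses no assumption on the eigenvalues of $A$. Together with Cauchy's formula, it gives $\|P(K)^j\|_{-t}\le C2^{-j}$. Take $P_k=P^{\lfloor k/\deg P\rfloor}$.

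For part 2, apply Lemma 4.1 to the unit circle. Let $m=\lfloor\eta\ln\Lambda\rfloor+1$ with $\eta<1$, and let $\zeta_1,\dots,\zeta_m$ be the roots of $z^m=-1$. Choose the corresponding vectors in $m$ different subspaces $W$, and let $r$ be their sum, so that $\|r\|_{-t}=\sqrt m$. Put $M=A^{-1}$ on the orthogonal complement of these subspaces.

Let $\deg p<m$, and let $|p|\ge1$ be the Euclidean norm of its coefficient vector. Then $\sum_i|p(\zeta_i)|^2=m|p|^2$ and $[p]\le\sqrt m\,(2c)^m|p|$. By (4.2),
$$\|p(K)r\|_{-t}\ge\sqrt m\,|p|\,\big(1-\sqrt m\,(2c)^m\Lambda^{-\gamma}\big).$$
A small $\eta$ completes the proof. $\square$

Part 2 with $t=0$ shows that right-preconditioned GMRES can nearly stagnate for a number of steps proportional to $\ln\Lambda$, however close $\kappa$ is to $1$. By (3.1), $\omega(-1)\sim(8/\pi)e^{-\pi^2/\ln\kappa}$ as $\kappa\to1$.

## 5. Conclusions

The asymptotic rate in [7] is independent of the grid, but a bound on $\kappa_2(MA)$ does not make the Euclidean stopping test independent of the grid. Under (2.1), the bound extends grid independence beyond the norm $\|A^{-1/2}r\|$ exactly when $\kappa<2$, and then down to the threshold $\tau(\kappa)$. The coefficient of the remaining delay vanishes faster than any power of $\kappa-1$ as $\kappa\to1$.

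The bound does suffice for a grid-independent method that also uses $K^T$. Run Algorithm 1 until $\|r_k\|_{-1}\le\epsilon$. Then solve $Ky=\theta_ku_k$ by conjugate gradients on the normal equations, until $f=Ky-\theta_ku_k$ has $\|f\|\le\epsilon$. Both stages take $O(1+\ln(1/\epsilon))$ steps. The vector $w=My$ satisfies $u_k-w=A^{-1}(r_k-f)$, and so
$$\|Aw-\theta_kw\|=\|\theta_k(u_k-w)+f\|=O(\epsilon).$$

The preconditioners of Section 4 are constructed for the purpose, and we make no claim that a standard multigrid cycle behaves like them. We have not determined the exact value of $D(\kappa)$. We also leave open the endpoint $t=\tau(\kappa)$ for $\kappa<2$, and the endpoint $t=\omega(-1)$ in Theorem 4.5.
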